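# A Tight Square-Root Integrality Ratio for the Metric Equality Generalized Traveling Salesman Problem, and the Cost of Exact Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric Equality Generalized Traveling Salesman Problem (E-GTSP), a cycle must visit exactly one node in each of $m$ clusters. The branch-and-cut algorithm of Fischetti, Salazar González and Toth (1997) rests on a linear relaxation with generalized subtour elimination constraints. We determine the worst-case ratio of this relaxation, up to a constant factor, for costs satisfying the triangle inequality. The ratio never exceeds $\pi\sqrt{m-1}$. It can be $\Omega(\sqrt m)$ even after all generalized comb inequalities are added. The instances showing this have no depot and have doubly exponentially many nodes, and we prove that superpolynomially many are necessary. We also settle the complexity of exact separation under the Strong Exponential Time Hypothesis. For a point with $\sigma$ nonzero entries of logarithmic precision, the optimal time is $(m^2\sigma)^{1\pm o(1)}$, or $(m\sigma)^{1\pm o(1)}$ in the presence of a depot.

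---

A cutting plane algorithm depends on the strength of its relaxation and on the time needed to find a violated inequality. Both are well understood for the subtour relaxation of the *Traveling Salesman Problem* (TSP). With metric costs the optimum is at most $3/2$ times the bound (Wolsey 1980), and separation takes randomized near-linear time (Karger 2000).

We study these two questions for the *Generalized* TSP in its equality version, E-GTSP. Fischetti et al. (1995, 1997) developed its *Generalized Subtour Elimination Constraints* (GSECs) and generalized comb inequalities. In Table I of the 1997 paper the root bound always exceeds 98% of the optimum, but no guarantee is given. Exact separation there uses a maximum flow for every pair of clusters, unless some node is fully visited. A faster heuristic examines only the pairs that contain one fixed cluster.

Earlier worst-case results concern small clusters or a prescribed root. Slavík (1997) obtained a $3\rho/2$-approximation for clusters of at most $\rho$ nodes. For the rooted flow relaxation of the closely related Group Steiner Tree problem on $n$ nodes, the ratio is $O(\log^2 n\log m)$ (Garg et al. 2000, Fakcharoenphol et al. 2004), and it can be $\Omega(\log^2m)$ (Halperin et al. 2007). Polynomial ratios are known for *directed* Steiner trees (Zosin and Khuller 2002, Li and Laekhanukit 2022). The E-GTSP relaxation differs from all of these, since it has degree equations and need not have a *depot*, that is, a cluster with a single node. As for separation, comb inequalities were recently shown to be *NP*-hard (Finet and Drouin-Touchette 2026). We know of no lower bound for GSECs.

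Our main result is that, for metric costs, the worst-case ratio of the E-GTSP relaxation is $\Theta(\sqrt m)$. The upper bound uses only the GSECs involving one fixed cluster. The lower bound survives all GSECs, all generalized comb inequalities, and all valid TSP inequalities written on the graph of clusters. The bound can therefore be exponentially weaker than the $O(\log^2m)$ guarantee that follows from the Group Steiner algorithm of Belgi and Nutov (2026). Our second result is that, under the Strong Exponential Time Hypothesis (SETH), exact separation cannot be polynomially faster than one maximum flow per pair of clusters.

Section 1 gives the model. Upper bounds on the ratio are proved in Section 2, and the matching lower bound in Section 3. Section 4 deals with separation.

## 1. BASIC MODEL

Let $G=(N,E)$ be a complete undirected graph on $n$ nodes, partitioned into clusters $C_1,\dots,C_m$, with $m\ge5$. Costs $c$ are *metric* if they are nonnegative and satisfy the triangle inequality. Let OPT be the least cost of a cycle through exactly one node of each cluster. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)$, $y(S)$ for sums of entries.

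A *degree point* is a vector $(x,y)\in[0,1]^{E\cup N}$ with

$$x(\delta(v))=2y_v\quad(v\in N),\qquad y(C_h)=1\quad(h=1,\dots,m).\tag{1.1}$$

The GSECs are

$$x(\delta(S))\ge2\qquad\text{if both } S \text{ and } N\setminus S\text{ contain a cluster},\tag{1.2}$$

$$x(\delta(S))\ge2y_i\qquad\text{if } i\in S\text{ and } N\setminus S\text{ contains a cluster},\tag{1.3}$$

$$x(\delta(S))\ge2(y_i+y_j-1)\qquad\text{if } i\in S,\ j\notin S.\tag{1.4}$$

Let LB be the minimum of $cx$ over the degree points satisfying (1.2)–(1.4). The points we construct vanish on intracluster edges, so it does not matter whether these edges are deleted.

A *comb* has a handle $H\subseteq N$ and disjoint teeth $T_1,\dots,T_s$, with $s\ge3$ odd, such that the $2s$ *parts* $T_j\cap H$ and $T_j\setminus H$ are nonempty. A part is *full* if it contains a cluster. Let $R$ consist of one node from each part that is not full. Using (1.1), the generalized comb inequality (2.9) of Fischetti et al. (1997) reads

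$$x(\delta(H))+\sum_{j=1}^s x(\delta(T_j))+2\sum_{v\in R}(1-y_v)\ \ge\ 3s+1.\tag{1.5}$$

**Lemma 1.1.** *Let $(x,y)$ be a degree point, and let $C,C'$ be distinct clusters. If (1.2) holds whenever $C\subseteq S\subseteq N\setminus C'$, then*

$$x(\delta(S))\ge 2\,\bigl|y(S\cap C)-y(S\cap C')\bigr|\qquad\text{for all }S\subseteq N.\tag{1.6}$$

*If (1.6) holds for all pairs of clusters, then all GSECs hold. If $y_v=1$ for some node $v$, the pairs that include the cluster of $v$ suffice.*

**Proof.** Moving a node $v$ across a cut changes its value by at most $2y_v$. Applying (1.2) to $(S\cup C)\setminus C'$ therefore gives
$$2\le x(\delta(S))+2y(C\setminus S)+2y(S\cap C').$$
This inequality, for $S$ and for its complement, is (1.6).

Conversely, (1.6) contains (1.2) and implies (1.3). It implies (1.4) when $i$ and $j$ lie in different clusters, and otherwise (1.4) is trivial.

Finally, let $y_v=1$ and, after complementing, $v\notin S$. The pairs including the cluster of $v$ give $x(\delta(S))\ge2y(S\cap C)$ for every $C$. This implies (1.6) for all pairs. ∎

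## 2. UPPER BOUNDS ON THE RATIO

### 2.1. A Bound in the Number of Clusters

We require each cluster with probability $p$, and follow the expected optimum as $p$ grows from 0 to 1. The differentiation formula is that of Russo (1981). Integration against biased random signs plays a similar role in Ivanisvili et al. (2020).

**Theorem 2.1.** *Let $c$ be metric, and let $(x,y)$ be a degree point satisfying (1.2) whenever $C_1\subseteq S$. Then*
$$\mathrm{OPT}\le\pi\sqrt{m-1}\;cx.$$

**Proof.** Let $f$ be any real function on $N$. Integrating (1.6) over the level sets of $f$ gives, for $h\ge2$,

$$\sum_{v\in C_1}y_vf(v)-\sum_{v\in C_h}y_vf(v)\ \le\ \frac12\sum_{[u,v]\in E}x_{uv}\,|f(u)-f(v)|.\tag{2.1}$$

For $W\subseteq\{2,\dots,m\}$, let $\tau_W(v)$ be the least cost of a closed walk from $v$ that meets $C_h$ for all $h\in W$. Then $\tau_\emptyset=0$ and $|\tau_W(u)-\tau_W(v)|\le2c_{uv}$.

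Let $W$ contain each index independently with probability $p\in(0,1)$, and define
$$\psi_h(v):=\mathbb E\bigl[\tau_{W\cup\{h\}}(v)-\tau_{W\setminus\{h\}}(v)\bigr].$$
The function $\psi_h$ vanishes on $C_h$. Differentiating the polynomial $\mathbb E\,\tau_W(v)$ gives
$$\frac{d}{dp}\,\mathbb E\,\tau_W(v)=\sum_{h\ge2}\psi_h(v).$$

The random variables $\xi_h:=(\mathbf 1_{h\in W}-p)/\sqrt{p(1-p)}$ are orthonormal, and $\mathbb E[\xi_h\tau_W(v)]=\sqrt{p(1-p)}\,\psi_h(v)$. Bessel's inequality for $\tau_W(u)-\tau_W(v)$ yields
$$p(1-p)\sum_h(\psi_h(u)-\psi_h(v))^2\le4c_{uv}^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_h|\psi_h(u)-\psi_h(v)|\le2c_{uv}\sqrt{\frac{m-1}{p(1-p)}}.$$

Now sum (2.1) over $h$, with $f=\psi_h$. We obtain
$$\frac d{dp}\sum_{v\in C_1}y_v\,\mathbb E\,\tau_W(v)\le cx\,\sqrt{\frac{m-1}{p(1-p)}}.$$
Since $\int_0^1dp/\sqrt{p(1-p)}=\pi$, some $v\in C_1$ has $\tau_{\{2,\dots,m\}}(v)\le\pi\sqrt{m-1}\,cx$. Shortcutting this walk gives a feasible cycle. ∎

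### 2.2. A Bound in the Number of Nodes

The known bound for rooted problems extends to instances without a depot. We use two published results.

(A) (Fakcharoenphol et al. 2004.) The points of an $n$-point metric can be placed at the leaves, of level 0, of a random rooted tree. A vertex $w$ of level $i$ is joined to its parent, of level $i+1$, by an edge of length $\ell_w=\gamma2^i$, where $\gamma$ is a scale factor. Tree distances dominate the metric, and exceed it by a factor $O(\log n)$ in expectation.

(B) (Garg et al. 2000.) Consider a rooted tree with $m$ groups of at most $n$ vertices. Suppose that capacities $z$ allow a unit flow from the root to each group separately. Then some subtree meets all groups and has length $O(\log n\log m)\sum_w\ell_wz_w$.

**Theorem 2.2.** *For metric costs, $\mathrm{OPT}=O(\log^2n\log m)\,\mathrm{LB}$.*

**Proof.** Let $(x,y)$ attain LB. Apply (A), placing nodes at distance zero in the same leaf. Let $y^+(w)$ and $y^-(w)$ be the largest and smallest $y$-mass that a cluster has below $w$. By (1.6) and (A), we can fix a tree for which
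$$\Delta:=\sum_w\ell_w\bigl(y^+(w)-y^-(w)\bigr)=O(\log n)\,\mathrm{LB}.$$

Let $i$ be the lowest level on which the values $y^-$ sum to at least $1/2$. If $i=0$, some leaf meets all clusters and $\mathrm{OPT}=0$. Otherwise, the values $y^+$ on level $i-1$ sum to at least 1, so $\gamma2^i\le4\Delta$.

By averaging, some $w$ of level $i$ has $y^-(w)>0$ and has proper descendants that contribute at most $2\Delta y^-(w)$ to $\Delta$. Give the edge above each such descendant $u$ the capacity $y^+(u)/y^-(w)$. These capacities allow a unit flow from $w$ to each cluster. On each level the values $y^-(u)$ sum to at most $y^-(w)$, so the capacities cost at most $2\Delta+\gamma2^i\le6\Delta$. Apply (B), double the subtree, and shortcut. ∎

## 3. A MATCHING LOWER BOUND

**Theorem 3.1.** *Let $m=12\cdot4^j+4$ with $j$ sufficiently large. There are a metric instance with $m$ clusters and a degree point $(x,y)$ such that:*

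(i) *$(x,y)$ satisfies all GSECs and all generalized comb inequalities;*

(ii) *shrinking each cluster to a node turns $x$ into a point of the TSP polytope;*

(iii) *$\mathrm{OPT}\ge10^{-4}\sqrt m\;cx>0$.*

**Corollary 3.1.** *Over metric instances with at most $m$ clusters, the supremum of $\mathrm{OPT}/\mathrm{LB}$ is $\Theta(\sqrt m)$. The same holds if all generalized comb inequalities are added to the relaxation.*

The instance has $\Theta(m)$ independent height functions. A flow can climb any one of them at unit speed, and all these flows share the same edges. Along a fixed walk, however, each height behaves like a random walk. The relaxation thus pays $O(\sqrt m)$ for height differences that cost a tour $\Omega(m)$. As in Halperin et al. (2007), cheap tours are excluded by a union bound.

Throughout this section,
$$r:=4^j,\qquad k:=3r+1,\qquad m=4k,\qquad L:=36\sqrt r,\qquad \varepsilon:=16L/k<1.$$
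Notice that $k$ is odd.

### 3.1. Locations

View the infinite 4-regular tree as the Cayley graph of the free product of four groups of order two. Its vertices are reduced words in four *letters*, and $w$ is adjacent to $wa$ for each letter $a$. Let $o$ be the empty word and $B$ the ball of radius $r$ around $o$. The map $w\mapsto aw$ is an automorphism that exchanges $B$ and $aB$.

Let $X$ be $B$ or $B\cup aB$. A *profile* on $X$ is a map $\varphi:X\to\mathbb Z_{4L}$ with two properties:

- Values at adjacent vertices differ by $\pm1$.
- Each vertex of degree four in $X$ has two neighbors one unit higher and two neighbors one unit lower.

A uniform profile can be generated outward from any edge, because each new vertex of degree four admits exactly three completions. This has two consequences. First, a uniform profile on $B\cup aB$ restricts to a uniform profile on $B$. Second, the increments along any path form a stationary Markov chain on $\{\pm1\}$ that keeps its sign with probability $2/3$.

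A *location* is a $k$-tuple $v=(\varphi_1,\dots,\varphi_k)$ of profiles on $B$. Let $V$ be the set of locations, and call $t_h(v):=\varphi_h(o)$ the $h$-th *height* of $v$. Split $\mathbb Z_{4L}$ into four *quarters* of $L$ consecutive residues.

A random *step* $(v,v')$ is generated as follows. Choose a uniform letter $a$ and independent uniform profiles $\Phi_1,\dots,\Phi_k$ on $B\cup aB$. Let $v$ consist of the maps $w\mapsto\Phi_h(w)$, and $v'$ of the maps $w\mapsto\Phi_h(aw)$, for $w\in B$. Then $v$ is uniform and independent of $a$, and $(v',v)$ has the same distribution as $(v,v')$. Two locations are *adjacent* if they form a step with positive probability.

Consider a walk $v_0,v_1,\dots,v_i$ in $V$ with $i\le r$ and letters $a_1,\dots,a_i$, and let $v_0=(\varphi_1,\dots,\varphi_k)$. Undoing the steps one at a time gives

$$t_h(v_i)=\varphi_h(a_1a_2\cdots a_i).\tag{3.1}$$

For $U\subseteq V$, let $b(U)$ be the probability that a random step has exactly one end in $U$.

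**Lemma 3.1.** *For every index $h$ and quarter $Q$, and for uniform $v$,*
$$\bigl|\Pr(v\in U\mid t_h(v)\in Q)-\Pr(v\in U)\bigr|\le2L\,b(U).$$

**Proof.** Put $\alpha(t):=\Pr(v\in U\mid t_h(v)=t)$. Let $A_t$ be the event that $t_h(v)=t$ and $t_h(v')=t+1$. It has probability $1/(8L)$.

At every location exactly two letters raise $t_h$ and two lower it. Hence, given $A_t$, the location $v$ is uniform among those of height $t$, and $v'$ is uniform among those of height $t+1$. So $|\alpha(t+1)-\alpha(t)|$ is at most $8L$ times the probability that $A_t$ occurs and the step crosses $U$.

By symmetry, these probabilities sum to $b(U)/2$. The total variation of $\alpha$ around $\mathbb Z_{4L}$ is thus at most $4Lb(U)$, and $\max\alpha-\min\alpha\le2Lb(U)$. Both probabilities in the statement are averages of $\alpha$. ∎

Call a location *bad* if there are letters $a_1,\dots,a_r$ such that, for every $h$, the values $\varphi_h(a_1\cdots a_i)$, $0\le i\le r$, meet all four quarters. Otherwise call it *good*.

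**Lemma 3.2.** *A uniform location is bad with probability at most $2^{-r}$.*

**Proof.** Fix the letters and an index $h$. Let $X_i$ be the integer sum of the increments of $\varphi_h$ from $o$ to $a_1\cdots a_i$.

The increments $s_1,\dots,s_l$ along a path satisfy
$$\mathbb E[s_{i_1}s_{i_2}s_{i_3}s_{i_4}]=3^{-(i_2-i_1)-(i_4-i_3)}\qquad(i_1\le i_2\le i_3\le i_4).$$
Their sum therefore has fourth moment at most $24(3l/2)^2=54l^2$. Since $X_{i+l}-X_i$ is such a sum along a path of length at most $l$, the same bound applies to it.

Each $X_i$ is a sum of increments over dyadic intervals, at most one of each length $l=1,2,4,\dots,r$. The largest of the $r/l$ increments of length $l$ has expected absolute value at most $(54\,rl)^{1/4}$. Thus
$$\mathbb E\max_i|X_i|\le\frac{54^{1/4}}{1-2^{-1/4}}\sqrt r\le18\sqrt r=L/2 .$$

Meeting four quarters requires $\max_i|X_i|>L$, which has probability at most $1/2$. The $k$ profiles are independent, and there are $4^r$ letter sequences. The required probability is at most $4^r2^{-k}\le2^{-r}$. ∎

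### 3.2. The Instance and the Fractional Point

The nodes are the pairs $(v,h)\in V\times\{1,\dots,k\}$. For each index $h$ and quarter $Q$ there is a cluster $\{(v,h):t_h(v)\in Q\}$.

If two distinct nodes both lie at good locations, their cost is the minimum of $r$ and the graph distance between the locations. Otherwise their cost is $r$. These costs are metric.

A feasible cycle of cost less than $r$ would use only good locations. It would give a walk in $V$ of length less than $r$ on which every height meets every quarter. By (3.1), its first location would be bad. Hence

$$\mathrm{OPT}\ge r.\tag{3.2}$$

Define a random edge $[(v,h),(v',h')]$ as follows. The pair $(h,h')$ is uniform among ordered pairs of distinct indices. Independently, $(v,v')$ is a random step with probability $\varepsilon$, and otherwise $v=v'$ is a uniform location. Set
$$x_e:=m\Pr(\text{the random edge is }e),\qquad y_i:=4/|V|\quad(i\in N).$$
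Both ends of the random edge are uniform nodes, so $(x,y)$ is a degree point. By Lemma 3.2,

$$cx\le m(\varepsilon+2r2^{-r})\le 2305\sqrt r.\tag{3.3}$$

Since $m\le13r$, (3.2) and (3.3) give part (iii) of Theorem 3.1.

For $h\ne h'$, the heights $t_h(v)$ and $t_{h'}(v')$ are independent and uniform. The shrunken point is therefore uniform on the edges of a complete $k$-partite graph with parts of size four. This graph is Hamiltonian and edge-transitive, so the point is the average of its Hamiltonian cycles. This gives part (ii).

### 3.3. Generalized Subtour Elimination Constraints

**Lemma 3.3.** *Let $q\in\{1,2\}$. If each of $S$ and $N\setminus S$ contains $q$ clusters, then*
$$x(\delta(S))\ge2q\,\frac{k-q}{k-1}.$$

**Proof.** Let $U$ be the set of locations at which most nodes belong to $S$. The *minority* nodes at $v$ are those in $S$ if $v\notin U$, and those outside $S$ if $v\in U$. Let $A_v$ be their set of indices, so that $|A_v|\le(k-1)/2$.

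Fix $q$ clusters inside $S$ and $q$ clusters outside $S$. Let $D$ consist of the nodes of the former located outside $U$, and the nodes of the latter located in $U$. All nodes of $D$ are minority nodes. Let $d(v)\le q$ be the number of them at $v$. Pairing the inside clusters with the outside ones, Lemma 3.1 gives

$$y(D)\ge q\,\bigl(1-4Lb(U)\bigr).\tag{3.4}$$

For index sets $A,A'$ of size at most $(k-1)/2$, let $\nu_0(A,A')$ count the ordered pairs $h\neq h'$ for which exactly one of $h\in A$, $h'\in A'$ holds. Deleting $h$ from $A$ changes $\nu_0$ by $2|A'\setminus\{h\}|-(k-1)\le0$, and likewise for $A'$. So, for any index set $J$,

$$\nu_0(A,A')\ge\nu_0(A\cap J,A'\cap J)\ge\bigl(|A\cap J|+|A'\cap J|\bigr)(k-|J|).\tag{3.5}$$

Moreover, $\nu_0(A,A')\le|A|(k-|A'|)+|A'|(k-|A|)\le k^2/2$.

Let $\nu(v,v')$ count the ordered pairs $h\ne h'$ with $[(v,h),(v',h')]\in\delta(S)$. There are two cases.

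*The locations $v,v'$ lie on the same side of $U$.* Then $\nu=\nu_0(A_v,A_{v'})$. The nodes of $D$ on that side use a set $J$ of at most $q$ indices. By (3.5),
$$\nu\ge(d(v)+d(v'))(k-q).$$

*They lie on opposite sides.* Then $\nu=k(k-1)-\nu_0(A_v,A_{v'})\ge k^2/2-k$. Since $k\ge20$,
$$\nu\ge(d(v)+d(v'))(k-q)+k(k-1)/4.$$

For the random edge, the second case has probability $\varepsilon b(U)$, and $\mathbb E\,d(v)=\mathbb E\,d(v')=y(D)/4$. Therefore
$$x(\delta(S))=\frac{4\,\mathbb E\,\nu}{k-1}\ \ge\ 2\,\frac{k-q}{k-1}\,y(D)+16L\,b(U).$$
The lemma follows from (3.4), because $8q\le16$. ∎

The case $q=1$ is (1.2). By Lemma 1.1, all GSECs hold.

### 3.4. Generalized Comb Inequalities

We make one last change to the instance. Replace each node by three copies, in the same cluster and at mutual cost zero. Divide $y$ by 3, and give each of the nine copies of an edge $e$ the value $x_e/9$. The result is a degree point, and parts (ii) and (iii) are unaffected. All nodes now have the same value $\eta\le1/100$.

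For a set $S$ of new nodes, pick one copy of each old node uniformly and independently. Let $S'$ be the set of old nodes whose picked copy lies in $S$. The new value of $\delta(S)$ is the expected old value of $\delta(S')$. Clusters contained in a shore of the cut remain so. Consequently the new point satisfies (1.2), hence all GSECs, and it has two further properties.

(P1) *If each shore of a cut contains two clusters, the cut has value at least $10/3$.* This follows from Lemma 3.3 with $q=2$.

(P2) *If each shore has at least two nodes and one shore contains a cluster, the cut has value at least $10\eta/3$.* To see this, let $S$ be the other shore. Then $S'$ is nonempty with probability at least $5/9$, and in that event (1.3) gives an old value of at least $6\eta$.

Consider a comb with $F$ full parts, and put
$$w_j:=x(\delta(T_j))+2|R\cap T_j|(1-\eta).$$
We must show that $x(\delta(H))+\sum_jw_j\ge3s+1$. As $10s/3\ge3s+1$, it suffices to account for $10/3$ per tooth.

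- A tooth with no full part has $w_j\ge4-4\eta$.
- If $F\ge2$, a tooth with one full part has $w_j\ge4-2\eta$ by (1.2).
- If $F\ge4$, a tooth with two full parts has $w_j\ge10/3$ by (P1).
- If $F=3$, at most one tooth has two full parts, and it has $w_j+x(\delta(H))\ge4$ by (1.2).

Two cases remain. If $F=1$, apply (P2) to the handle and to all teeth. The left-hand side of (1.5) is then at least
$$(4s-2)(1-\eta)+\tfrac{10}3(s+1)\eta.$$
If $F=2$ and both full parts lie in one tooth, apply (1.2) to the handle and (P2) to the teeth. The left-hand side is then at least
$$2+(4s-4)(1-\eta)+\tfrac{10}3s\eta.$$
Both quantities are at least $3s+1+(s-3)(1-2\eta/3)\ge3s+1$. This proves part (i), and completes the proof of Theorem 3.1. ∎

The number of nodes in this construction is doubly exponential in $m$. By Theorem 2.2, any family with ratio $\Omega(\sqrt m)$ has $\log n=\Omega(m^{1/4}/\sqrt{\log m})$. There is thus no conflict with the small gaps observed on geographical instances.

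## 4. THE COMPLEXITY OF EXACT SEPARATION

In this section a degree point is given by its $\sigma$ nonzero entries, which are rationals with a common denominator $\sigma^{O(1)}$. SETH (Impagliazzo and Paturi 2001) asserts that for every $\epsilon>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\epsilon)\nu})$. We take this to include randomized algorithms.

**Theorem 4.1.** (a) *A violated GSEC can be found, or shown not to exist, in randomized time $m^2\sigma^{1+o(1)}$. If $y_v=1$ for some node $v$, time $m\sigma^{1+o(1)}$ suffices.*

(b) *Assume SETH, and fix $0<\alpha\le1$ and $\epsilon>0$. No algorithm decides in time $O((m^2\sigma)^{1-\epsilon})$ whether a degree point with $m=\sigma^{\alpha+o(1)}$ satisfies all GSECs. If the instance is also required to have a depot, none does so in time $O((m\sigma)^{1-\epsilon})$.*

For $\alpha=1$, exact separation thus takes essentially cubic time in general, and quadratic time with a depot.

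Part (a) is the pairwise scheme of Fischetti et al. (1997). By Lemma 1.1 it needs $\binom m2$, or $m-1$, maximum flows, and each takes time $\sigma^{1+o(1)}$ by Chen et al. (2022).

For part (b) we use the split-and-list reduction of Williams (2005). Krauthgamer and Trabelsi (2018) used it to bound the cost of computing many maximum flows in directed graphs. Linear terms are encoded by edges to two poles, as in Picard and Ratliff (1975). Here the network must be undirected and satisfy (1.1), and no unintended pair of clusters may produce a violation.

### 4.1. From Networks to Degree Points

Consider an undirected network with capacities $\kappa$, whose vertices we call *sites*. Let $p_0,p_1,\dots,p_t$ be probability distributions on the sites. Assume that, at each site $v$, the nonzero values among $p_1(v),\dots,p_t(v)$ all equal a number $\eta_v$. Put $\eta_v:=0$ if there are none.

**Lemma 4.1.** *Suppose that*

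(i) *$8p_0(v)\ge\kappa(\delta(v))+\eta_v$ for every site $v$;*

(ii) *for each $h\ge1$, the supplies $p_0-p_h$ can be shipped within the capacities $3\kappa/4$.*

*Then one can construct a degree point with $t+8$ clusters, of size linear in the network and the supports of the $p_h$, that satisfies all GSECs if and only if*

$$\kappa(\delta(U))\ge p_h(U)-p_l(U)\qquad\text{for all site sets } U\text{ and all }h,l\ge1.\tag{4.1}$$

**Proof.** At each site $v$ create eight *fillers* $(v,1),\dots,(v,8)$, each with $y=p_0(v)$. The fillers with second coordinate $j$ form a cluster $F_j$. For each $h\ge1$ with $p_h(v)>0$, create a node of cluster $C_h$ at $v$ with $y=\eta_v$. Define $x$ as follows.

- Arrange the nonfiller nodes at $v$ in a path, with value $\eta_v$ on its edges.
- Join each end of this path to each filler at $v$ with value $\eta_v/8$. A one-node path counts as both ends.
- For each network edge $uv$, spread $2\kappa_{uv}$ evenly over the 56 edges $[(u,j),(v,j')]$ with $j\ne j'$.
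- Complete the degrees of the fillers at $v$ to $2p_0(v)$ by equal values on the edges among them. These values are nonnegative by (i).

This is a degree point. If it satisfies all GSECs, then (4.1) is (1.6) for the set of all nodes at the sites of $U$. Conversely, assume (4.1). By Lemma 1.1, it suffices to verify (1.2) for each pair of clusters.

*Pair $C_h,C_l$.* By the feasibility theorem of Gale (1957), (4.1) says that $p_h-p_l$ can be shipped within $\kappa$. Double this flow and spread it evenly over the corresponding edges between fillers. At a site, the path and the fillers form a ring of capacity $\eta_v$. Using both directions of the ring, a node can exchange $2\eta_v$ with the fillers or with any other node of the path. This gives a flow of value 2 from $C_h$ to $C_l$.

*Pair $F_j,F_{j'}$.* Every node outside these two clusters has the same total $x$-value to $F_j$ as to $F_{j'}$. Hence every cut separating them has value at least $x(\delta(F_j))=2$.

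*Pair $F_j,C_h$.* Saturate all edges leaving $F_j$. The other seven fillers at $v$ receive $2p_0(v)-\eta_v/4$ in total, and the ends of the path receive $\eta_v/4$.

If $C_h$ has no node at $v$, the ends pass their flow to the seven fillers. Otherwise the seven fillers send $7\eta_v/4$ to the ends, and the path delivers $2\eta_v$ to the node of $C_h$. In both cases the seven fillers are left with a net supply $2(p_0(v)-p_h(v))$, evenly divided.

For each network edge $uv$, the 42 edges that avoid $F_j$ are still unused and have total capacity $\frac34\cdot2\kappa_{uv}$. By (ii), they can carry the remaining supplies. ∎

### 4.2. Proof of Theorem 4.1(b)

Take a $q$-SAT formula on $\nu$ variables. Split the variables into three sets of sizes $\nu_1,\nu_1,\nu_2$, with $\nu_1=\alpha\nu_2+O(1)$. Encode each assignment of a set by the 0-1 vector of the clauses it fails to satisfy. This gives lists $\mathcal A,\mathcal B,\mathcal Z$. The formula is satisfiable if and only if some $a\in\mathcal A$, $b\in\mathcal B$, $z\in\mathcal Z$ are *orthogonal*, meaning that $a_ib_iz_i=0$ for all $i$.

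Append to each $a$ its complement, and append zeros to each $b$ and $z$. The dimension is now $d=\nu^{O(1)}$, and each $a$ has exactly $d/2$ ones.

**The network.** There are two *poles* $o^+,o^-$ and a set $I$ of *inner* sites. The inner sites are $g_i$ and $g_i'$ for $i=1,\dots,d$, and one site for each $z\in\mathcal Z$. Put
$$M:=|\mathcal Z|,\qquad K:=2M+1,\qquad\Lambda:=10(K+d),\qquad\Theta:=100\Lambda|I|.$$
All masses and capacities below are to be divided by $\Theta$. The distributions are the following.

- For $a\in\mathcal A$, $p_a$ has mass $2K$ on both $g_i$ and $g'_i$ whenever $a_i=1$, and the rest on $o^+$.
- For $b\in\mathcal B$, $p_b$ has mass $2K$ on $g_i$ if $b_i=0$ and on $g_i'$ if $b_i=1$, and the rest on $o^-$.
- $p_0$ has mass $\Lambda$ on each inner site, and the rest is split equally between the poles.

Join $z$ to $g_i$ with capacity 1 whenever $z_i=1$. Join each inner site $v$ to $o^+$ with capacity $\Lambda$, and to $o^-$ with capacity $\Lambda+\lambda(v)$, where
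$$\lambda(g_i):=K+|\{z:z_i=1\}|,\qquad\lambda(g_i'):=K,\qquad\lambda(z):=2-\sum_iz_i.$$
Finally, join the poles with capacity
$$\kappa_0:=p_a(o^+)-\Lambda|I|+Kd/2-2M,$$
which does not depend on $a$.

**The hypotheses of Lemma 4.1.** At each site, the nonzero values of the $p_a$ and $p_b$ coincide. We have $|\lambda(v)|\le\Lambda/5$ and $0.97\,\Theta\le\kappa_0\le\Theta$. Each distribution has inner mass at most $\Theta/100$.

The right-hand side of (i) is at most $3\Lambda$ at an inner site and at most $3\Theta$ at a pole, so (i) holds. For (ii), each inner site sends its supply, which lies in $[0,\Lambda]$, in equal halves to the poles. At most $\Theta/2$ then has to cross the edge between the poles.

**The cuts.** Suppose first that $U$ does not separate the poles, and let $U'\subseteq I$ be the shore containing neither. Then
$$\kappa(\delta(U))\ge\Lambda|U'|\ge|p_h(U)-p_l(U)|.$$

If $U$ separates the poles, then $\kappa(\delta(U))\ge0.97\,\Theta$. In this case $p_h(U)-p_l(U)\le\Theta/100$, unless $U$ contains the pole carrying $p_h$ and misses the pole carrying $p_l$. Up to complementation, (4.1) can therefore fail only for a pair $(p_a,p_b)$ with $o^+\in U$ and $o^-\notin U$.

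Let $X$ be the indicator function of such a set $U$. We use the identity
$$X_{g_i}-X_z+|X_{g_i}-X_z|=2X_{g_i}(1-X_z).$$
It gives

$$\begin{aligned}\kappa(\delta(U))-p_a(U)+p_b(U)={}&\frac{Kd}2+K\sum_i\Bigl[(3-2a_i-2b_i)X_{g_i}+(1-2a_i+2b_i)X_{g_i'}\Bigr]\\&+2\sum_{z}(1-X_z)\Bigl(\sum_iz_iX_{g_i}-1\Bigr).\end{aligned}\tag{4.2}$$

The coefficient $3-2a_i-2b_i$ equals $-1$ if $a_i=b_i=1$, and is at least 1 otherwise. The coefficient $1-2a_i+2b_i$ equals $-1$ if $a_i=1$ and $b_i=0$, and is at least 1 otherwise. Changing $X_{g_i}$ alters the last term of (4.2) by at most $2M<K$. Hence every minimizer has
$$X_{g_i}=a_ib_i,\qquad X_{g_i'}=a_i(1-b_i),$$
and the first line of (4.2) vanishes.

Minimizing over the $X_z$ leaves $-2$ times the number of $z$ orthogonal to $a$ and $b$. By Lemma 4.1, some GSEC is violated if and only if the formula is satisfiable.

The point has $m=2^{\nu_1+1}+8$ clusters and $\sigma=2^{\nu_2}\nu^{O(1)}$ nonzero entries, with common denominator $O(\Theta)$. It can be built in time $\sigma\nu^{O(1)}$. Since $m^2\sigma=2^\nu\nu^{O(1)}$, an $O((m^2\sigma)^{1-\epsilon})$ algorithm would contradict SETH.

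**The depot case.** Split the variables into two sets only, giving $\mathcal A$ and $\mathcal Z$. Omit the sites $g_i'$, and replace the $p_b$ by one distribution concentrated on $o^-$. Its cluster is a depot. All the estimates above remain valid, and (4.2) holds with $b_i=1$ and without the terms in $X_{g_i'}$. Now $m\sigma=2^\nu\nu^{O(1)}$, and the conclusion follows as before. ∎

The violations in this reduction are polynomially small. Theorem 4.1(b) therefore does not apply to procedures that look only for violations above a fixed threshold.
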